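# Implicit Error Bounds for Picard Iterations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Luke, Thao and Tam proved that a self-mapping of a Hilbert space has an error bound on a bounded set containing a fixed point, provided that on this set it shrinks each positive distance $s$ to the fixed point set by an upper semicontinuous factor $c(s)<1$. We give a short direct proof under the same hypotheses. The smallest nondecreasing error bound function $\kappa$ satisfies $(1-c(\kappa(t)))\,\kappa(t)\le t$, and the theorem follows on letting $t$ tend to zero. The argument needs neither a compactness step nor auxiliary constants, and the inequality is sharp. The same lemma gives the known error bounds on such sets for continuous mappings in finite dimensions.

**Keywords** Error bounds · Fixed points · Metric subregularity · Picard iteration · Semicontinuity · Strong convergence

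**Mathematics Subject Classification (2020)** 47H09 · 47J26 · 49J53 · 65K10

## 1 Introduction

Let $T$ be a self-mapping of a Hilbert space $\mathcal H$ with at least one fixed point, and let $x_{n+1}=Tx_n$ be a Picard iteration. The residual $\|x_n-Tx_n\|$ can be observed at every step, whereas the distance from $x_n$ to the fixed point set usually cannot. An *error bound* estimates the second quantity by a function of the first, and it is useful when that function tends to zero at the origin. The subject of this note is how little is needed to prove that such a function exists.

For nonexpansive, asymptotically regular $T$, the iterates converge weakly by Opial's theorem [10], but they may fail to converge in norm [4, 5]. Conditions of error bound type that restore norm convergence go back at least to Petryshyn and Williamson [11] and to Senter and Dotson [12]. In finite dimensions, such conditions hold automatically on bounded sets. Versions of this fact appear in [3, Theorem 4.3], [6, Proposition 3.2] and [9, Theorem 3], and for intersections of convex sets in [7, Proposition 3.3].

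In arbitrary dimension, Luke, Thao and Tam [9, Theorem 4] obtained an *implicit error bound* on a bounded set containing a fixed point. Their only further assumption is that, on this set, $T$ shrinks each positive distance $s$ to the fixed point set by an upper semicontinuous factor $c(s)<1$. Two special cases have very short proofs by the triangle inequality. Luke, Teboulle and Thao [8, Theorem 3.12] treat constant $c$. Bërdëllima, Lauster and Luke [1, Theorem 32] assume, among other things, that $s\mapsto(1-c(s))s$ has a continuous, strictly increasing inverse. In general this function need not be monotone or continuous, and the only proof we know of the full statement is the original one. It argues by contradiction, after replacing $c$ by its maximum on a compact interval away from zero.

Our contribution is a direct proof of the full statement, which is Theorem 3 in Section 4. The function $(1-c(s))s$ does not have to be inverted or bounded below. Its sublevel sets are closed, so the inequality satisfied by individual points passes to the error bound function itself. This is Lemma 1, and together with the triangle inequality it is the whole proof. The lemma also gives the finite dimensional result (Theorem 2). So that all the main results of [9] are covered, Section 3 proves the strong convergence theorem (Theorem 1). That argument is classical, and our claim of simplification concerns Theorem 3 only. No proof below relies on a result from the references. Section 2 fixes the notation.

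## 2 Preliminaries

Let $D\subset\mathcal H$ and let $T:D\to D$ have a nonempty fixed point set $\operatorname{Fix}T$. We write

$$d(x):=\inf_{z\in\operatorname{Fix}T}\|x-z\|,\qquad r(x):=\|x-Tx\|.$$

Thus $r(x)=0$ implies $d(x)=0$. By the triangle inequality $d$ is $1$-Lipschitz, and in particular

$$d(x)-d(Tx)\le r(x)\quad\forall x\in D. \tag{1}$$

**Definition 1** The mapping $T$ is

(i) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in D$;

(ii) *asymptotically regular* if $r(T^nx)\to0$ for all $x\in D$.

**Definition 2** A real function $g$ on an interval $I$ is *lower semicontinuous* if $g(s)\le\liminf_n g(s_n)$ whenever $s_n\to s$ in $I$. Equivalently, each sublevel set $\{s\in I: g(s)\le t\}$ is closed in $I$. It is *upper semicontinuous* if $-g$ is lower semicontinuous.

## 3 Strong Convergence under an Error Bound

We first recall why error bounds matter. The following statement is [9, Theorem 1] without the assumption that $D$ is convex. The proof is the usual Fejér monotonicity argument; compare [11] and [6, Theorem 4.1].

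**Theorem 1** (Error bounds give strong convergence) *Let $D\subset\mathcal H$ be closed, and let $T:D\to D$ be nonexpansive and asymptotically regular with $\operatorname{Fix}T\neq\emptyset$. Assume that for every bounded $U\subset D$ there is a function $\kappa:\mathbb R_+\to\mathbb R_+$ with $\lim_{t\searrow0}\kappa(t)=0$ and $d(x)\le\kappa(r(x))$ for all $x\in U$. Then for every $x_0\in D$ the iterates $x_n:=T^nx_0$ converge in norm to a fixed point of $T$.*

*Proof* For $z\in\operatorname{Fix}T$ we have $\|T^mx-x\|\le\|T^mx-z\|+\|z-x\|\le2\|x-z\|$. Hence

$$\|T^mx-x\|\le2d(x)\quad\forall x\in D,\ \forall m\in\mathbb N. \tag{2}$$

Taking $x=x_0$ shows that $U:=\{x_n:n\ge0\}$ is bounded. Let $\kappa$ be the corresponding function. For each $n$, either $r(x_n)=d(x_n)=0$, or $r(x_n)>0$ and $d(x_n)\le\kappa(r(x_n))$. Since $r(x_n)\to0$, it follows that $d(x_n)\to0$. Taking $x=x_n$ in (2) now shows that $(x_n)$ is a Cauchy sequence. Its limit $x^*$ lies in $D$, and $r(x^*)=\lim_n r(x_n)=0$ because $T$ is continuous. □

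## 4 Existence of Error Bounds

From now on $T:\mathcal H\to\mathcal H$, and $U$ is a bounded set containing a fixed point of $T$. Put

$$E:=\sup_{x\in U}d(x),\qquad \kappa(t):=\sup\{d(x):\ x\in U,\ r(x)\le t\}\quad(t\ge0). \tag{3}$$

The number $E$ is the excess of $U$ over $\operatorname{Fix}T$. It is finite, being at most the diameter of $U$. The function $\kappa$ is the one defined in [9, (5)].

Condition I of Senter and Dotson [12] bounds $r$ from below by a nondecreasing function of $d$. The next lemma uses lower semicontinuity in place of monotonicity.

**Lemma 1** *Let $g:[0,E]\to\mathbb R_+$ be lower semicontinuous and positive on $(0,E]$, and suppose that*

$$g(d(x))\le r(x)\quad\forall x\in U. \tag{4}$$

*Then the following statements hold.*

(i) *The function $\kappa$ is nondecreasing, takes values in $[0,E]$, vanishes at $0$ and satisfies*

$$d(x)\le\kappa(r(x))\quad\forall x\in U. \tag{5}$$

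(ii) *We have $g(\kappa(t))\le t$ for all $t\ge0$, and $\kappa(t)\to0$ as $t\searrow0$.*

*Proof* (i): The set $\{x\in U:r(x)\le t\}$ contains a fixed point and grows with $t$. It consists of fixed points when $t=0$, and it contains a given $x\in U$ when $t=r(x)$. The claims now follow from (3).

(ii): The set $\{s\in[0,E]:g(s)\le t\}$ is closed. By (4) it contains $d(x)$ for every $x\in U$ with $r(x)\le t$, so it contains the supremum $\kappa(t)$ of these numbers. That is, $g(\kappa(t))\le t$. As $t\searrow0$, the values $\kappa(t)$ decrease to some $\ell\in[0,E]$, and

$$g(\ell)\le\liminf_{t\searrow0}g(\kappa(t))=0.$$

Hence $\ell=0$. □

Each of the two existence theorems now amounts to a choice of $g$. The first contains [9, Theorem 3], where $T$ is nonexpansive. For continuous $T$, see also [6, Corollary 3.5]. The choice of $g$ here is the familiar Pasch–Hausdorff construction of a Lipschitz minorant.

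**Theorem 2** (The finite dimensional case) *Let $\mathcal H$ be finite dimensional, let $T:\mathcal H\to\mathcal H$ be continuous, and let $U$ be a bounded set containing a fixed point of $T$. Then the function $\kappa$ in (3) is nonnegative, nondecreasing, bounded and right continuous at $0$, with $\kappa(0)=0$, and the error bound (5) holds.*

*Proof* The closure $\overline U$ is compact and $r,d$ are continuous, so we may define

$$g(s):=\min_{y\in\overline U}\big(r(y)+|d(y)-s|\big).$$

This function is $1$-Lipschitz, and the choice $y=x$ gives (4). If $g(s)=0$, then a minimizer $y$ is a fixed point and $s=d(y)=0$. So Lemma 1 applies. □

We come to the main theorem. Its hypotheses are those of [9, Theorem 4], and so are its conclusions, with the estimate (7) added. In particular, $T$ need not be continuous, $\operatorname{Fix}T$ need not be closed, and $U$ need not be invariant under $T$.

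**Theorem 3** (Implicit error bound) *Let $\mathcal H$ be a Hilbert space, let $T:\mathcal H\to\mathcal H$, and let $U$ be a bounded set containing a fixed point of $T$. Let $c:[0,\infty)\to[0,1]$ be upper semicontinuous on $(0,E]$ with $c<1$ there, and assume that*

$$d(Tx)\le c(d(x))\,d(x)\quad\forall x\in U. \tag{6}$$

*Then the function $\kappa$ in (3) is nonnegative, nondecreasing, bounded and right continuous at $0$, with $\kappa(0)=0$, and the error bound (5) holds. Moreover,*

$$\big(1-c(\kappa(t))\big)\,\kappa(t)\le t\quad\forall t\ge0. \tag{7}$$

*Proof* Let $g(s):=(1-c(s))s$. On $(0,E]$ this function is positive and lower semicontinuous, because $1-c$ is. It is also lower semicontinuous at $0$, because $g\ge0=g(0)$. By (6) and (1),

$$g(d(x))\le d(x)-d(Tx)\le r(x)\quad\forall x\in U. \tag{8}$$

So Lemma 1 applies. □

*Remark 1* We compare this proof with earlier ones.

(i) The step (8) is not new. It occurs in the proof of [9, Theorem 4], and also in [1, 8].

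(ii) The difference lies in the passage from (8) to right continuity. The proof in [9] supposes that $\kappa(t_n)$ stays above a level $2\alpha>0$ along a sequence $t_n\searrow0$, and maximizes $c$ over the compact interval $[\alpha,E]$. It then selects a tolerance, an index and a nearly extremal point to reach a contradiction. Lemma 1(ii) replaces these steps by a supremum and a monotone limit, and yields (7) on the way.

(iii) Showing that a monotone limit vanishes by using semicontinuity at that limit is a device from Boyd and Wong [2], who apply it to distances between successive iterates. Here it is applied to $\kappa$.

*Remark 2* The estimate (7) gives explicit bounds. If $1-c(s)\ge as^p$ on $(0,E]$ for some $a>0$ and $p\ge0$, then

$$\kappa(t)\le(t/a)^{1/(1+p)}\quad\forall t\ge0.$$

This is a linear error bound when $p=0$ and a Hölder error bound when $p>0$.

The next example tests both the conclusion and the hypotheses of Theorem 3.

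*Example 1* (Radial mappings) Let $\mathcal H\neq\{0\}$, let $c:[0,\infty)\to[0,1)$ be any function, and put $g(s):=(1-c(s))s$. Take $Tx:=c(\|x\|)x$, and let $U$ be the closed ball of radius $E>0$ about the origin. Then $\operatorname{Fix}T=\{0\}$, $d(x)=\|x\|$ and $r(x)=g(\|x\|)$. So (6) holds with equality, and

$$\kappa(t)=\sup\{s\in[0,E]:g(s)\le t\}.$$

(i) If $c$ is upper semicontinuous on $(0,E]$, then $\kappa(t)$ is the largest number in $[0,E]$ that (7) allows. Hence no better estimate in terms of $c$ and $E$ is possible.

(ii) Let $E=1$, and let $c(s)=1-\frac s3\left(2+\sin\frac1s\right)$ on $(0,1]$ and $c=0$ elsewhere. The derivative of $g(s)=\frac{s^2}3\left(2+\sin\frac1s\right)$ changes sign arbitrarily close to $0$. So $g$ cannot be inverted as in [1], even locally. Theorem 3 applies as it stands and gives $\kappa(t)\le\sqrt{3t}$.

(iii) Let $E=1$, and let $c(s)=s$ for $s<1$ and $c(s)=0$ for $s\ge1$. Then $c$ is right continuous, but $g(s)\to0$ as $s\nearrow1$, so $\kappa(t)=1$ for every $t>0$. Thus upper semicontinuity from the right, which suffices in [2], does not suffice in Theorem 3.

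The first inequality in (8) also settles the companion result [9, Proposition 3]. Here the argument of [2] applies almost unchanged.

**Proposition 1** (Distances of the iterates) *Under the hypotheses of Theorem 3, suppose also that $T(U)\subset U$. Then $d(T^nx_0)\to0$ for every $x_0\in U$.*

*Proof* Put $s_n:=d(T^nx_0)$ and $g(s):=(1-c(s))s$. By (8) we have $0\le g(s_n)\le s_n-s_{n+1}$. So $(s_n)$ decreases to some $\ell\in[0,E]$, and $g(s_n)\to0$. Lower semicontinuity gives $g(\ell)=0$, and hence $\ell=0$. □

*Remark 3* No proof above uses the linear structure of $\mathcal H$. With norms of differences replaced by distances, Lemma 1, Theorem 3 and Proposition 1 hold in every metric space. Theorem 1 holds in every complete metric space, and Theorem 2 holds in every metric space whose closed bounded sets are compact.
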